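# Asymptotic Optimality of the Orthogonal Super Greedy Algorithm among Bounded-Memory Algorithms for μ-Coherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how closely the best $m$-term error can be approached in $T$ passes over a $\mu$-coherent dictionary, by any algorithm whose memory is bounded independently of the dictionary and which returns at most $1/(2\mu)$ atoms. For $T<m$ and $m\mu$ bounded away from $1/2$ from below, the optimal remainder in the Lebesgue-type inequality has the order of an explicit quantity $E_T$, which equals $\frac12(2m\mu/T)^T$ when $2T$ divides $m$. The ratio of our upper and lower bounds tends to one as $m\mu\to0$, uniformly in $T$. Thus the optimal convergence is factorial, while a Lebesgue-type inequality without remainder requires $m$ passes. For small $m\mu$, the orthogonal super greedy algorithm with a suitable step size reaches any prescribed remainder in at most $(1+O(\sqrt{m\mu}))(T+2)$ iterations if any such algorithm reaches it in $T$ passes.

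**Keywords:** orthogonal super greedy algorithm; coherence; best $m$-term approximation; Lebesgue-type inequality; pass complexity

**MSC:** 41A65; 41A25; 41A46; 68Q17

## 1. Introduction

The expensive part of a greedy algorithm is the search through the dictionary. Super greedy algorithms save searches by taking several elements from each one. This paper asks how many searches can be saved, by these or any other methods, without losing almost optimal approximation.

Let $\mathcal H$ be a real Hilbert space. A dictionary $\mathcal D$ is a set of unit vectors, called atoms; we do not need it to be complete. It is *$\mu$-coherent* if $|\langle g,h\rangle|\le\mu$ for all distinct $g,h\in\mathcal D$, where $\mu>0$. Let $\Sigma_m$ be the set of linear combinations of at most $m$ atoms, and let
$$\sigma_m(f):=\inf_{h\in\Sigma_m}\|f-h\|.$$
We write $[m]=\{1,\dots,m\}$. The following algorithm is due to Liu and Temlyakov [2].

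**ORTHOGONAL SUPER GREEDY ALGORITHM (OSGA($s$))**

Set $f_0:=f$. For $n\ge1$:

1. Among the atoms not yet selected, select $s$ with the largest values of $|\langle f_{n-1},g\rangle|$.
2. Let $P_n$ be the orthogonal projection onto the span of all selected atoms, and set $f_n:=f-P_nf$.

As usual, we assume that the selections exist. Ties are broken arbitrarily. The case $s=1$ is the orthogonal greedy algorithm (OGA).

Lebesgue-type inequalities compare $\|f_n\|$ with $\sigma_m(f)$. After the works [3–6], Livshitz [7] proved that the OGA satisfies $\|f_{2m}\|\le2.7\sigma_m(f)$ for $m\mu\le1/20$. Shao, Chang, Ye, Zhang and Xing [1] extended this to OSGA($s$) in the form
$$\|f_{Am}\|\le2.24(1+\epsilon)\sigma_m(f),$$
where $A\ge2$ is a constant, $Ams\mu\le1/18$, and $\mu$ is bounded below.

The number $Am$ does not decrease with $s$, so this inequality does not exhibit the saving for which the OSGA was designed. The same difficulty appears under the restricted isometry property, where $\max\{m,8m/s\}$ iterations suffice for exact recovery [8,9]. Xu [8] asked whether $O(m/s)$ iterations suffice. He proved this for slowly decaying coefficients and $s\le\sqrt m$, and observed numerically that rapid decay is an obstacle. Other methods that handle many atoms at once, such as CoSaMP and iterative thresholding, have error bounds that decrease geometrically [10–12]. All these results concern particular algorithms. To compare all methods, we use the standard streaming model.

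**$T$-PASS ALGORITHM WITH MEMORY $S$**

A finite dictionary, not known in advance, is presented as a list. The algorithm reads the list $T$ times. Between consecutive atoms it retains a list of at most $S$ atoms already read, with their positions, and $S$ further bits. It always has access to $f$, the number of the pass and the current position. Its computations are unrestricted and may be randomized. At the end it returns a set of positions. Its *error* is the distance from $f$ to the span of the atoms in these positions.

For example, $n$ iterations of OSGA($s$) form an $n$-pass algorithm with memory $ns$. The model also allows discarding atoms, using other selection rules, and running many searches in parallel. Some restriction on memory is necessary, since otherwise one pass would store the whole dictionary.

For $T\ge1$, define
$$K_T:=\max\Big\{\prod_{t=1}^T\sqrt{k_{t-1}k_t}\ :\ k_0,\dots,k_T\in\mathbb Z_{\ge0},\ \sum_{t=0}^Tk_t\le m\Big\},\qquad E_T:=(2\mu)^TK_T .$$
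Clearly $E_T=0$ if and only if $T\ge m$. The product equals $\sqrt{k_0k_T}\,k_1\cdots k_{T-1}$. Taking $k_t=\lfloor m/(T+1)\rfloor$ for the lower bound and using the arithmetic–geometric mean inequality for the upper bound, we get
$$\Big(\frac{m\mu}{T+1}\Big)^T\le E_T\le\frac12\Big(\frac{2m\mu}{T}\Big)^T,\qquad 1\le T<m. \tag{1}$$
The upper bound is an equality when $2T$ divides $m$.

Our first result shows that the OSGA approaches the level $\sigma_m(f)$ at a factorial rate.

**Theorem 1.** *Let $\mathcal D$ be $\mu$-coherent, let $m,s,T\ge1$, and put $n=T+\lfloor(2m-1)/s\rfloor$. If $ns\mu\le\delta\le1/6$, then for every $f\in\mathcal H$ the OSGA($s$) satisfies*
$$\|f_n\|\le2\sigma_m(f)+(1-\delta)^{-T-2}E_T\|f\|\le2\sigma_m(f)+\Big(\frac{2.4\,m\mu}{T}\Big)^T\|f\|.$$

Our main result identifies $E_T$ as the limit for all algorithms.

**Theorem 2.** *Let $\lambda:=1-2m\mu>0$ and $1\le T<m$.*

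*(a) There is a deterministic $T$-pass algorithm, with memory depending only on $m,\mu,T$, which for every finite $\mu$-coherent dictionary and every $f$ returns at most $m$ atoms with error at most*
$$3\lambda^{-1}\sigma_m(f)+\lambda^{-3/2}E_T\|f\|.$$

*(b) Consider any $T$-pass algorithm with memory $S\ge1$ that returns at most $1/(2\mu)$ atoms. There are a $\mu$-coherent dictionary and a nonzero $f\in\Sigma_m$ for which, with probability at least $3/4$, its error is at least*
$$\lambda e^{-12m\mu}E_T\|f\|.$$
*The dictionary has $N\le Cm^5\mu^{-1}S\ln(S/\mu)$ atoms and lies in $\mathbb R^d$ with $d\le Cm\mu^{-4}\ln(S/\mu)$, where $C$ is an absolute constant.*

Both factors in front of $E_T$ are $1+O(m\mu)$ as $m\mu\to0$, uniformly in $T$. Combining the two theorems compares the OSGA with its best competitor. For $\varepsilon\ge0$, put
$$T_*:=\min\{T\ge1:E_T\le\varepsilon\}.$$

**Corollary 1.** *Let $A\ge1$ and $\delta:=(A+3)m\mu\le1/6$.*

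*(a) Suppose that a $T$-pass algorithm with a fixed memory returns at most $1/(2\mu)$ atoms. Suppose also that, for some $C_0$, every finite $\mu$-coherent dictionary and every $f$, its error is at most $C_0\sigma_m(f)+\varepsilon\|f\|$ with probability at least $1/2$. Then $T\ge T_*-1$. If $\varepsilon=0$, then $T\ge m$.*

*(b) There are $s$ and $n$, depending only on $m,\mu,\varepsilon,A$, with*
$$ns\le(A+3)m,\qquad n\le(1+2/A)\big(T_*+\lceil\delta T_*/2\rceil\big),$$
*such that OSGA($s$) satisfies $\|f_n\|\le2\sigma_m(f)+\varepsilon\|f\|$ for every $\mu$-coherent dictionary and every $f$.*

*(c) If $\varepsilon=e^{-L}$ with $L\ge1$, then, up to absolute constants,*
$$T_*\asymp\min\Big\{m,\ \Big\lceil\frac{L}{\ln(L/(m\mu))}\Big\rceil\Big\}.$$

There is also a version for each individual coefficient vector. Let $x\in\mathbb R^m$ have nonzero entries and let $0<\theta<1/m$. In one step, delete all entries whose modulus exceeds $\theta$ times the $\ell_1$-norm of the current vector. Let $\operatorname{dep}_\theta(x)$ be the number of steps needed to delete all entries.

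**Theorem 3.** *Let $m\mu\le1/6$, and let $x\in\mathbb R^m$ have nonzero entries.*

*(a) Let $0<\delta\le1/6$, $\theta=2\mu/(1-\delta)$ and $n=\operatorname{dep}_\theta(x)+\lfloor m/s\rfloor$. If $ns\mu\le\delta$, then OSGA($s$) gives $f_n=0$ for every $f=\sum x_j\psi_j$ with distinct atoms $\psi_j$ of a $\mu$-coherent dictionary.*

*(b) Let $\theta'=2\mu/(1+6m\mu)$ and $1\le T<\operatorname{dep}_{\theta'}(x)$. For every $T$-pass algorithm as in Theorem 2(b), there are a $\mu$-coherent dictionary and such an $f$ for which its error is positive with probability at least $3/4$.*

**Remark 1.**

1. Taking $A=(m\mu)^{-1/2}$ in Corollary 1 gives the last statement of the abstract. With $A=1$, the OSGA uses at most $4m$ atoms and the optimal order of passes.
2. For $s=2m$ we have $n=T$. Hence OSGA($2m$) attains the optimal remainder with the asymptotically exact constant when $T^2m\mu\to0$.
3. If $m\mu\le1/24$ and $\|f\|\le m^c\sigma_m(f)$, a suitable step size gives $\|f_n\|\le3\sigma_m(f)$ with $n=O_c(\ln m/\ln\ln m)$ as $m\to\infty$. The inequalities in [1,7] use at least $2m$ iterations.
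4. Let $m=1000$, $\mu=10^{-5}$ and $\varepsilon=10^{-16}$. Then $E_6>6.8\cdot10^{-16}$ and $E_7<8\cdot10^{-19}$. Seven iterations of OSGA(2000) achieve the remainder $\varepsilon\|f\|$, and no algorithm covered by Theorem 2(b) guarantees it in six passes.

Several ingredients come from earlier work. Charging wrong selections to the energy of the best approximation error follows Livshitz [7]. Estimates for projected atoms like those in Lemma 1 are standard; see [13]. Iteration counts that depend on the profile of the coefficients appear in [10,12]. The arithmetic–geometric mean inequality produces superlinear rates in a similar way for conjugate gradients [14]. Our hard dictionary is related to the chain constructions of Nemirovsky and Yudin [15]. Lemma 4 is a form of the pointer-chasing bound of Nisan and Wigderson [16], used for streams in [17]; we include its proof.

Section 2 contains the lemmas. We prove the upper bounds in Section 3, the lower bound in Section 4, and Corollary 1 and Theorem 3 in Section 5. Section 6 contains concluding remarks.

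## 2. Preliminary Lemmas

**Lemma 1.** *Let $g_1,\dots,g_k$ be distinct atoms of a $\mu$-coherent dictionary. For all real $c_i$ and all $h\in\mathcal H$,*
$$(1-k\mu)\sum c_i^2\le\Big\|\sum c_ig_i\Big\|^2\le(1+k\mu)\sum c_i^2,\qquad \sum\langle h,g_i\rangle^2\le(1+k\mu)\|h\|^2. \tag{2}$$
*Suppose that $k\mu\le\delta<1$, and put $\nu=\mu/(1-\delta)$. Let $P$ be the projection onto the span of the $g_i$, and let $Q=I-P$. For atoms $g,g'$ outside $\{g_1,\dots,g_k\}$,*
$$\|Pg\|^2\le\delta\nu,\qquad|\langle Qg,g'\rangle-\mathbf 1_{g=g'}|\le\nu. \tag{3}$$

**Proof.** By Gershgorin's theorem, the spectrum of the Gram matrix $G$ lies in $[1-k\mu,1+k\mu]$. This gives (2). With $b_i=\langle g,g_i\rangle$, we have
$$\|Pg\|^2=b^{\mathsf T}G^{-1}b\le k\mu^2/(1-\delta)\le\delta\nu.$$
Finally, $\langle Qg,g'\rangle=\langle g,g'\rangle-\langle Pg,Pg'\rangle$ and $\mu+\delta\nu=\nu$. $\square$

The next lemma is the source of the factorial rate. A step can reduce the remaining coefficients only slightly when many of them are about to be removed, and there are only $m$ in total. We write $y_\Lambda$ for the restriction of $y$ to $\Lambda$.

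**Lemma 2.** *Let $y\in[0,\infty)^m$, $0<\theta<1/m$ and $[m]=\Lambda_0\supseteq\dots\supseteq\Lambda_T$. Suppose that $y_j\le\theta\|y_{\Lambda_{t-1}}\|_1$ for all $j\in\Lambda_t$, $1\le t\le T$. Then*
$$\|y_{\Lambda_T}\|_2\le\frac{\theta^TK_T}{1-m\theta}\|y\|_2 .$$

**Proof.** Put $\Lambda_{T+1}=\emptyset$, $Y_t=\|y_{\Lambda_t}\|_1$ and $k_t=|\Lambda_t\setminus\Lambda_{t+1}|$, so that $\sum_{t=0}^Tk_t=m$. We may assume that $Y_T>0$. Let $r_t=Y_t/Y_{t-1}\in[0,1]$ for $1\le t\le T+1$. Summing the hypothesis over $\Lambda_t\setminus\Lambda_{t+1}$ gives
$$Y_t(1-r_{t+1})\le\theta k_tY_{t-1},\qquad1\le t\le T. \tag{4}$$
Let $D_t=\prod_{i=t}^T(1-r_i)$, with $D_{T+1}=1$. By (4),
$$D_{t+1}-D_t=r_tD_{t+1}\le r_t(1-r_{t+1})\le\theta k_t .$$
Summing over $t$ yields $D_1\ge1-m\theta$. We also have
$$Y_0(1-r_1)\le\sqrt{k_0}\,\|y\|_2,\qquad\|y_{\Lambda_T}\|_2\le\sqrt{k_T}\,\theta Y_{T-1}.$$
Multiply these two inequalities and the inequalities (4) for $1\le t\le T-1$. After cancelling $Y_0\cdots Y_{T-1}$, we obtain
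$$D_1\|y_{\Lambda_T}\|_2\le\theta^T\sqrt{k_0k_T}\,k_1\cdots k_{T-1}\|y\|_2\le\theta^TK_T\|y\|_2.\qquad\square$$

Given distinct atoms $\psi_1,\dots,\psi_m$ with $m\mu<1$, write
$$f=\sum_{j=1}^mx_j\psi_j+e,\qquad e\perp\psi_1,\dots,\psi_m. \tag{5}$$
The infimum of $\|e\|$ over all choices of the atoms is $\sigma_m(f)$. Soft thresholding lets us add an error term to Lemma 2 without changing $\theta$.

**Lemma 3.** *Assume (5). Let $0<\theta<1/m$, $b\ge0$ and $[m]=\Lambda_0\supseteq\dots\supseteq\Lambda_T$. Suppose that*
$$|x_j|\le\theta\|x_{\Lambda_{t-1}}\|_1+b\qquad(j\in\Lambda_t,\ 1\le t\le T). \tag{6}$$
*Then the distance from $f$ to $\operatorname{span}\{\psi_j:j\notin\Lambda_T\}$ is at most*
$$\Big(\|e\|^2+\frac{(1+m\mu)mb^2}{(1-m\theta)^2}\Big)^{1/2}+\Big(\frac{1+m\mu}{1-m\mu}\Big)^{1/2}\frac{\theta^TK_T}{1-m\theta}\|f\|. \tag{7}$$

**Proof.** Put $\tau=b/(1-m\theta)$ and $y_j=\max\{|x_j|-\tau,0\}$. For $j\in\Lambda_t$,
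$$|x_j|-\tau\le\theta\|y_{\Lambda_{t-1}}\|_1+m\theta\tau+b-\tau=\theta\|y_{\Lambda_{t-1}}\|_1 .$$
Hence Lemma 2 applies to $y$.

The distance in question is at most $\|e+\sum_{j\in\Lambda_T}x_j\psi_j\|$. Split each $x_j$ into $\operatorname{sign}(x_j)y_j$ and a part of modulus at most $\tau$. By (2) and the orthogonality in (5), the distance is at most
$$\big(\|e\|^2+(1+m\mu)m\tau^2\big)^{1/2}+(1+m\mu)^{1/2}\|y_{\Lambda_T}\|_2.$$
It remains to use Lemma 2 and $\|y\|_2\le\|x\|_2\le(1-m\mu)^{-1/2}\|f\|$. $\square$

The last lemma is used for the lower bounds. Entropy $H$ and mutual information $I$ are taken with natural logarithms.

**Lemma 4.** *Let $\pi_0,\dots,\pi_{T-1}:[B]\to[B]$ and $\pi_T:[B]\to[B']$ be independent uniformly random maps. Put $v_0=1$ and $v_{t+1}=\pi_t(v_t)$. A deterministic device with a fixed initial state and at most $e^\kappa$ states, $\kappa\ge\ln B$, reads $\pi_T,\pi_{T-1},\dots,\pi_0$ in this order, $T$ times. Each new state is a function of the previous state, the map being read and the step number. If the final state determines a set $J\subseteq[B']$ with $|J|\le M$, then*
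$$\mathbb P(v_{T+1}\in J)\le\frac M{B'}+T^2\Big(\frac{3\kappa}{2B}\Big)^{1/2}.$$

**Proof.** Let $Z_t$ consist of $v_0,\dots,v_t$ and all states in the first $t$ passes. Let $\Delta_t$ be the expected total variation distance between the conditional law of $v_{t+1}$ given $Z_t$ and the uniform law. Then $\Delta_0=0$, and the probability to be estimated is at most $M/B'+\Delta_T$.

Fix $1\le t\le T$. Let $Z'$ consist of $Z_{t-1}$ and the states reached after reading $\pi_T,\dots,\pi_t$ in pass $t$. Fixing the value of $Z_{t-1}$, or of $Z'$, imposes a list of conditions, each of which involves only one map. The maps therefore remain independent under either conditioning. This has two consequences.

* Given $Z_{t-1}$, the variable $Z'$ depends only on $\pi_t,\dots,\pi_T$, while $v_t$ depends only on $\pi_{t-1}$. So $v_t$ has the same conditional law given $Z'$ as given $Z_{t-1}$.
* Given $Z'$, the variable $Z_t$ depends only on $\pi_0,\dots,\pi_{t-1}$. So $\pi_t$ has the same conditional law given $Z_t$ as given $Z'$.

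Let $\rho(Z',w)\in[0,1]$ be the total variation distance between the law of $\pi_t(w)$ given $Z'$ and the uniform law. The two observations give
$$\Delta_t=\mathbb E\rho(Z',v_t)\le\Delta_{t-1}+\frac1B\sum_{w=1}^B\mathbb E\rho(Z',w).$$
The values $\pi_t(w)$ are independent and uniform. By Pinsker's and Jensen's inequalities, the last average is at most
$$\Big(\frac1{2B}\sum_wI(\pi_t(w);Z')\Big)^{1/2}\le\Big(\frac{H(Z')}{2B}\Big)^{1/2}.$$
Since $H(Z')\le T(T+1)\kappa+T\ln B\le3T^2\kappa$, summation over $t$ completes the proof. $\square$

## 3. Proofs of Theorem 1 and Theorem 2(a)

**Proof of Theorem 1.** The definition of $n$ gives $ns\ge2m$, so $m\mu\le\delta/2$. Fix a representation (5). Put $P_0=0$, $Q_i=I-P_i$, and
$$\nu=\frac{\mu}{1-\delta},\qquad a=\Big(\frac{1+\delta}m\Big)^{1/2}\|e\|.$$

Call an atom $g$ selected at iteration $i$ *noisy* if $|\langle Q_{i-1}e,g\rangle|>a$. Since $P_ig=g$, we have $\langle Q_{i-1}e,g\rangle=\langle(P_i-P_{i-1})e,g\rangle$. Applying (2) to the $s$ atoms of each iteration, we find that the sum of the squares of all these inner products is at most
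$$(1+s\mu)\sum_{i=1}^n\|(P_i-P_{i-1})e\|^2\le ma^2.$$
Hence at most $m-1$ selected atoms are noisy.

Call an iteration *good* if it selects an atom that is neither noisy nor one of the $\psi_j$. At most $\lfloor(2m-1)/s\rfloor$ iterations are not good, so there are good iterations $i_1<\dots<i_T\le n$. Let $\Lambda_0=[m]$. For $t\ge1$, let $\Lambda_t$ be the set of $j$ for which $\psi_j$ is still unselected after iteration $i_t$.

Fix $t$, and write $i=i_t$ and $X=\|x_{\Lambda_{t-1}}\|_1$. The indices unselected before iteration $i$ form a set $\Lambda$ with $\Lambda_t\subseteq\Lambda\subseteq\Lambda_{t-1}$, and
$$f_{i-1}=\sum_{j\in\Lambda}x_jQ_{i-1}\psi_j+Q_{i-1}e.$$
Let $g$ be an atom that makes this iteration good. By (3),
$$|\langle f_{i-1},g\rangle|\le\nu X+a.$$
For $j\in\Lambda_t$ we have $\langle Q_{i-1}e,\psi_j\rangle=-\langle e,P_{i-1}\psi_j\rangle$, so (3) also gives
$$|\langle f_{i-1},\psi_j\rangle|\ge|x_j|-\nu X-\sqrt{\delta\nu}\,\|e\|.$$
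The algorithm selected $g$ and did not select $\psi_j$. Therefore (6) holds with
$$\theta=2\nu,\qquad b=a+\sqrt{\delta\nu}\,\|e\|. \tag{8}$$

All $\psi_j$ with $j\notin\Lambda_T$ have been selected, so $\|f_n\|$ is bounded by (7). We have $m\theta\le\delta/(1-\delta)\le1/5$ and
$$\sqrt m\,b\le\big(\sqrt{7/6}+\sqrt{1/60}\big)\|e\|\le1.21\|e\|.$$
Thus the first term of (7) is at most
$$\Big(1+\tfrac{13}{12}(1.21\cdot1.25)^2\Big)^{1/2}\|e\|\le2\|e\|.$$

For the second term, note that
$$\frac{1+u}{1-u}<\frac1{1-2u}\qquad(0<u<1/2). \tag{9}$$
Also $(1-\delta)^{5/2}\le1-2\delta$ on $[0,1/6]$, by convexity and comparison at the endpoints. Hence
$$\Big(\frac{1+m\mu}{1-m\mu}\Big)^{1/2}\frac1{1-m\theta}\le(1-\delta)^{-1/2}\,\frac{1-\delta}{1-2\delta}\le(1-\delta)^{-2}.$$
Since $\theta^TK_T=(1-\delta)^{-T}E_T$, taking the infimum over (5) proves the first inequality of the theorem. The second follows from (1) when $T<m$, and from $E_T=0$ otherwise. $\square$

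The loss $(1-\delta)^{-T}$ comes from the projections. It can be removed by trying many coefficient vectors in the same pass.

**Proof of Theorem 2(a).** Assume that $f\ne0$. Fix $\eta>0$, and let $\Gamma$ be the set of integer multiples of $\eta\|f\|/m$ in $[-2\|f\|,2\|f\|]$. Start with $U_0=\emptyset$. In pass $t$, consider every pair consisting of a set $V\subseteq U_{t-1}$ with $|V|\le m$ and a vector
$$h=f-\sum_{g\in V}c_g\,g,\qquad c_g\in\Gamma.$$
For each pair, retain the $2m$ atoms of $\mathcal D\setminus V$ with the largest $|\langle h,g\rangle|$, or all of them if there are fewer. Let $U_t$ be the union of $U_{t-1}$ and the retained atoms. After pass $T$, return a subset of $U_T$ of size at most $m$ whose span is closest to $f$. The memory depends only on $m,T,\eta$.

If $|\mathcal D|\le2m$, the error is $\sigma_m(f)$. Otherwise fix (5), and let $\Lambda_t=\{j:\psi_j\notin U_t\}$. By (2), at most $m-1$ atoms satisfy
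$$|\langle e,g\rangle|>a:=\big((1+m\mu)/m\big)^{1/2}\|e\|.$$
In pass $t$, take $V=\{\psi_j:j\notin\Lambda_{t-1}\}$. Since $|x_j|\le\sqrt2\|f\|$, rounding the coefficients towards zero shows that one of the vectors considered with this $V$ is
$$h=\sum_{j\in\Lambda_{t-1}}x_j\psi_j+e+e',\qquad\|e'\|\le\eta\|f\|.$$

Let $j\in\Lambda_t$. Then $2m$ atoms were retained for this pair, and $\psi_j$ was not among them. One of them, $g$, differs from all $\psi_i$ and satisfies $|\langle e,g\rangle|\le a$. With $X=\|x_{\Lambda_{t-1}}\|_1$, we obtain
$$|x_j|-\mu X-\eta\|f\|\le|\langle h,\psi_j\rangle|\le|\langle h,g\rangle|\le\mu X+a+\eta\|f\|.$$
Thus (6) holds with $\theta=2\mu$ and $b=a+2\eta\|f\|$. By (7) and $m\mu<1/2$, the error is at most
$$\frac{5}{2\lambda}\|e\|+\frac{\sqrt{6m}\,\eta}{\lambda}\|f\|+\Big(\frac{1+m\mu}{1-m\mu}\Big)^{1/2}\frac{E_T}{\lambda}\|f\|.$$
Inequality (9) is strict and $E_T>0$. So for small $\eta=\eta(m,\mu,T)$, the last two terms add up to at most $\lambda^{-3/2}E_T\|f\|$. Taking the infimum over (5) completes the proof. $\square$

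## 4. Proof of Theorem 2(b)

We construct a dictionary in which each group of atoms in the representation of $f$ cancels the distinguishing part of the next group. A component common to all atoms lets their inner products range over almost the whole interval $[-\mu,\mu]$. This is what produces the sharp base $2\mu$.

**Proposition 1.** *Let $2m\mu<1$ and $x\in(0,\infty)^m$. Let $L_0,\dots,L_T$, $T\ge1$, be a partition of $[m]$ into nonempty sets of size at most $k$. Put $Y_t=\sum_{j\in L_t}x_j$ and $\theta=2\mu/(1+4k\mu)$, and suppose that*
$$x_j\le\theta Y_{t-1}\qquad(j\in L_t,\ 1\le t\le T). \tag{10}$$
*For every algorithm as in Theorem 2(b), there are a $\mu$-coherent dictionary, with $N$ and $d$ as stated there, and distinct atoms $\psi_1,\dots,\psi_m$ with the following property. On $f=\sum x_j\psi_j$, the error is at least $\sqrt\lambda\,\|x_{L_T}\|_2$ with probability at least $3/4$.*

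**Proof.** *Step 1: the dictionary.* Since $m\ge2$, we have $\mu<1/4$. Also
$$k\theta^2=\mu\,\frac{4k\mu}{(1+4k\mu)^2}\le\frac\mu4 .$$
Each of $k\theta^2$ and $\mu^2$ is at most $2k\mu\theta$, and $2\mu-\theta=4k\mu\theta$. Hence the number $\gamma:=\mu-k\theta^2-\mu^2$ satisfies
$$0<\gamma<\mu,\qquad\gamma-\theta\ge-\mu. \tag{11}$$

Let $B'=\lceil4/\mu\rceil$ and $B=\lceil C_1T^4S\ln(S/\mu)\rceil$, where $C_1$ is a large absolute constant. For the labels $\ell\in[B]\sqcup([B]\times[B'])$, fix unit vectors $a_\ell\in\mathbb R^D$ with
$$|\langle a_\ell,a_{\ell'}\rangle|\le\mu^2\qquad(\ell\ne\ell').$$
By Hoeffding's inequality for normalized random sign vectors, this is possible with $D=O(\mu^{-4}\ln(BB'))$.

We work in $\mathbb Rz\oplus(\mathbb R^m\otimes\mathbb R^D)$, where $\|z\|=1$, and denote the standard basis of $\mathbb R^m$ by $e_1,\dots,e_m$. Put $\alpha_T=\sqrt{1-\gamma}$ and, for $t=T-1,\dots,0$,
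$$u_t=\frac{\alpha_{t+1}}{Y_t}\sum_{j\in L_{t+1}}x_je_j,\qquad\alpha_t=\sqrt{1-\gamma-\|u_t\|^2}.$$
By (10) and downward induction, the entries of $u_t$ lie in $[0,\theta]$, $\|u_t\|^2\le k\theta^2$, and $0<\alpha_t\le1$.

Take random maps $\pi_t$ as in Lemma 4. For $t<T$, *block $t$* consists of the unit vectors
$$g_{j,w}=\sqrt\gamma\,z+\alpha_t\,e_j\otimes a_w-u_t\otimes a_{\pi_t(w)},\qquad j\in L_t,\ w\in[B].$$
*Block $T$* consists of the unit vectors
$$g_{j,w,p}=\sqrt\gamma\,z+\alpha_T\,e_j\otimes a_{\ell(w,p)},\qquad j\in L_T,\ w\in[B],\ p\in[B'],$$
where $\ell(w,p)=w$ if $p=\pi_T(w)$, and $\ell(w,p)=(w,p)$ otherwise.

List the blocks in the order $T,T-1,\dots,0$, and each block in the lexicographic order of its indices. Block $t$ depends only on $\pi_t$. There are $N\le mBB'$ atoms and the dimension is $1+mD$. Since $T<m<1/\mu$, both satisfy the stated bounds.

*Step 2: coherence.* There are three cases for two atoms in different positions.

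* In the same block, their inner product differs from $\gamma$ by at most $\mu^2+k\theta^2=\mu-\gamma$.
* In consecutive blocks $t$ and $t+1$, it has the form $\gamma-\alpha_{t+1}(u_t)_j\langle a_\ell,a_{\ell'}\rangle$, and so lies in $[\gamma-\theta,\gamma+\mu^2]$.
* In all other cases, it equals $\gamma$.

By (11), the dictionary is $\mu$-coherent for every choice of the maps.

*Step 3: the target.* Let $v_0,\dots,v_{T+1}$ be as in Lemma 4. Put $\psi_j=g_{j,v_t}$ for $j\in L_t$, $t<T$, and $\psi_j=g_{j,v_T,v_{T+1}}$ for $j\in L_T$. Since $Y_tu_t=\alpha_{t+1}\sum_{j\in L_{t+1}}x_je_j$, the following sum telescopes:
$$f=\sum_{j=1}^mx_j\psi_j=\sqrt\gamma\,\|x\|_1\,z+\alpha_0\sum_{j\in L_0}x_j\,e_j\otimes a_1 .$$
In particular, $f$ does not depend on the maps.

*Step 4: the last group is missed.* Fix the random choices of the algorithm. The atom in any given position takes at most $B$ values. The memory therefore has at most $2^S(NB+1)^S\le(4NB)^S$ states.

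Apply Lemma 4 with $\kappa=S\ln(4NB)$. Let $J$ be the set of all $p$ such that some position $(j,w,p)$ of block $T$ is returned. Then $|J|/B'\le1/8$. For large $C_1$ we have $B\ge96T^4\kappa$, because $\ln(4NB)=O(\ln C_1+\ln(S/\mu))$. Hence $\mathbb P(v_{T+1}\in J)\le1/4$.

Averaging over the random choices of the algorithm, we can now fix the maps so that, with probability at least $3/4$, no $\psi_j$ with $j\in L_T$ is returned.

On this event, let $\Lambda\supseteq L_T$ index the $\psi_j$ that are not returned. Let $Q$ be the projection onto the orthogonal complement of the returned atoms. By (3) with $\delta=1/2$,
$$\|Qf\|^2=\sum_{i,j\in\Lambda}x_ix_j\langle Q\psi_i,\psi_j\rangle\ge\|x_\Lambda\|_2^2-2\mu\|x_\Lambda\|_1^2\ge\lambda\|x_{L_T}\|_2^2.\qquad\square$$

**Proof of Theorem 2(b).** Let $k_0,\dots,k_T$ attain $K_T$. Since $T<m$, they are positive and their sum is $m$. Each $k_t$ occurs in the product with exponent $1/2$ or $1$. If $k_i\ge2k_j+2$, moving one unit from $k_i$ to $k_j$ would multiply the product by at least
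$$\Big(1-\frac1{2k_j+2}\Big)\Big(1+\frac1{k_j}\Big)^{1/2}=\frac{2k_j+1}{2\sqrt{k_j(k_j+1)}}>1.$$
This is impossible, so $k:=\max k_t\le3\min k_t\le3m/T$. For $\theta=2\mu/(1+4k\mu)$, it follows that
$$\theta^T\ge(2\mu)^Te^{-4kT\mu}\ge(2\mu)^Te^{-12m\mu}.$$

Partition $[m]$ into sets with $|L_t|=k_t$. Put $x_j=\xi_t$ for $j\in L_t$, where $\xi_0=1$ and $\xi_t=\theta k_{t-1}\xi_{t-1}$. Then (10) holds, and
$$\frac{\|x_{L_t}\|_2}{\|x_{L_{t-1}}\|_2}=\theta\sqrt{k_{t-1}k_t}\le m\mu .$$
Consequently $\|x_{L_T}\|_2=\sqrt{k_0}\,\theta^TK_T$, and by (2),
$$\|f\|^2\le\frac{(1+m\mu)k_0}{1-(m\mu)^2}\le\frac{k_0}\lambda .$$
By Proposition 1, with probability at least $3/4$ the error is at least
$$\lambda\theta^TK_T\|f\|\ge\lambda e^{-12m\mu}E_T\|f\|.\qquad\square$$

## 5. Proofs of Corollary 1 and Theorem 3

**Proof of Corollary 1.** Put $u=m\mu$, so that $u\le1/24$. The last factor in the product defining $K_{T+1}$ is at most $m/2$. Therefore
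$$E_{T+1}\le uE_T. \tag{12}$$

(a) If $T\ge m$, there is nothing to prove, since $T_*\le m$. If $T<m$, Theorem 2(b) and (12) give
$$\varepsilon\ge\lambda e^{-12u}E_T\ge uE_T\ge E_{T+1}.$$
Hence $T_*\le T+1$. Moreover $\varepsilon>0$ in this case, because $E_T>0$.

(b) Put $j=\lceil\delta T_*/2\rceil$, $T=\min\{m,T_*+j\}$ and $s=\lceil Am/T\rceil$, and let $n$ be as in Theorem 1. Then
$$n\le(1+2/A)T,\qquad ns\le Ts+2m\le(A+3)m,$$
so Theorem 1 applies. If $T=m$, its remainder vanishes. Otherwise we use (12) and $(1-\delta)^{-1}\le\min\{6/5,e^{1.2\delta}\}$. Since $j\ge1$ and $(6/5)^3/24<e^{-2.4}$,
$$(1-\delta)^{-T-2}E_T\le e^{1.2\delta T_*}(6/5)^{j+2}u^j\varepsilon\le e^{1.2\delta T_*-2.4j}\varepsilon\le\varepsilon.$$

(c) By (1), $\ln(1/E_T)\asymp\varphi(T):=T\ln(T/u)$ for $T<m$. For $T_0=L/\ln(L/u)$ we have $T_0>u$ and $L/2\le\varphi(T_0)\le L$. On $(u,\infty)$ the function $\varphi$ is increasing, and $\varphi(cT)\ge c\varphi(T)$ for $c\ge1$. Together with $E_m=0$, this gives $T_*\asymp\min\{m,\lceil T_0\rceil\}$. $\square$

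**Proof of Theorem 3.** (a) Repeat the proof of Theorem 1 up to (8), with $e=0$. No atom is noisy, so at least $\operatorname{dep}_\theta(x)$ of the $n$ iterations are good. The derivation of (8) uses only $ns\mu\le\delta$, and gives (6) with $b=0$. By induction, every index that is unselected after the $t$-th good iteration survives $t$ deletion steps. Hence all $\psi_j$ are selected, and $f_n=0$.

(b) By adding idle passes, we may assume that $T=\operatorname{dep}_{\theta'}(x)-1$. Let $L_t$ be the set deleted at step $t+1$, and put
$$Y_t=\sum_{j\in L_t}|x_j|,\qquad X_t=\sum_{i\ge t}Y_i.$$
Every entry that survives step $t+1$ has modulus at most $\theta'X_t$. Hence $Y_t\ge(1-m\theta')X_t$, and for $j\in L_{t+1}$,
$$|x_j|\le\frac{\theta'}{1-m\theta'}\,Y_t=\frac{2\mu}{1+4m\mu}\,Y_t .$$
This is (10) for the vector $(|x_j|)$ with $k=m$. In the construction of Proposition 1, multiply every atom with first index $j$ by $\operatorname{sign}x_j$. The proof is unaffected, and $f$ now has the coefficient vector $x$. The assertion follows. $\square$

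## 6. Concluding Remarks

In the streaming model with bounded memory and at most $1/(2\mu)$ returned atoms, the best remainder after $T$ passes is $(1+O(m\mu))E_T$ for small $m\mu$. This explains why the Lebesgue-type inequality of [1] shows no gain from the step size: without a remainder, no algorithm in the model can use fewer than $m$ passes, whatever Lebesgue constant is allowed. When a remainder $\varepsilon\|f\|$ is allowed, the saving can be large. The OSGA with a suitable step size realizes it up to two passes and a factor that tends to one as $m\mu\to0$.

The lower bound is a worst case over dictionaries, and it does not exclude faster methods for a particular structured dictionary. It also does not cover a parallel machine that stores the whole dictionary, and we do not know whether the problem remains sequential there. Finally, the algorithm of Theorem 2(a) uses a very large memory. We do not know whether a remainder of order $E_T$ can be attained in exactly $T$ passes, for all $T<m$, with memory polynomial in $m$.
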